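\documentclass[a4paper,aps,amssymb,amsmath,amsfonts,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{physics,amsthm,bbm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\Fam}{\mathfrak{F}}
\newcommand{\Swap}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\ketv}[1]{|#1\rangle\!\rangle}
\newcommand{\brav}[1]{\langle\!\langle #1|}

\begin{document}

\title{Storage and retrieval of general measurements:\\
when the error is exponentially small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown von Neumann measurement stored from $N$ uses can be retrieved with
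optimal error $\Theta(N^{-2})$, which is the rate of port-based teleportation.
We find the rate for every finite-outcome measurement on a finite-dimensional
system that is known up to a unitary rotation. There are exactly three cases:
the optimal error vanishes for large $N$, equals $e^{-\Theta(N)}$, or equals
$\Theta(N^{-2})$. The supports of the effects decide which case occurs. The
exponential case contains all rank-one informationally complete measurements,
and in this case every scheme with a classical memory has error $\Omega(1/N)$.
The main tool is a procedure that retrieves an arbitrary channel from copies of
its Choi state and is exact whenever it stops. If the products
$K_a^\dagger K_{a'}$ of the Kraus operators span all matrices, and a lower
bound on an associated gap is known, then the number of copies consumed has an
exponential tail. Consequently, $O(n+\log(1/\eps))$ Choi states replace $n$
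adaptive uses of such a channel with failure probability $\eps$, where the
constant depends on the input dimension and the gap.
\end{abstract}

\maketitle

\section{Introduction}

In storage and retrieval (SAR), an unknown device is available for $N$ uses and
is then taken away. An input state arrives afterwards, and the action of the
device on that state has to be reproduced from what was kept in memory. For
unknown unitary gates, the no-programming theorem~\cite{nielsen} rules out doing
this perfectly. The basic question for any family of devices is how fast the
error can fall as $N$ grows.

The families studied so far give a uniform answer. For unitary channels the
optimal error is $\Theta(N^{-2})$~\cite{bisio10}, and exact heralded retrieval
fails with probability $\Theta(N^{-1})$~\cite{sedlak}. Learning of von Neumann
measurements was introduced in~\cite{bisio11}. Lewandowska, Kukulski, Pawela and
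Pucha{\l}a~\cite{source} proved that the optimal error is again
$\Theta(N^{-2})$, and indefinite causal order does not change
this~\cite{causal}. The same rate is optimal for the set of all isometries and
the set of all channels, and for isometries a quantum memory has a quadratic
advantage over a classical one~\cite{yoshida}. All these rates are attained by
port-based teleportation (PBT)~\cite{ishizaka,studzinski,christandl}.

PBT is also the known method for general measurements~\cite{turobos}, where it
was asked whether its success probability can be improved, and for simulating
a general channel from Choi states~\cite{pirandola}. Some special families are
known to behave better. Irreducibly covariant channels~\cite{gschwendtner} and
covariant phase space observables~\cite{heinosaari} have exact programs. Copies
of a pure state implement exactly a multiple of the projector onto
it~\cite{fiurasek}, and the pretty good learning scheme of~\cite{source}
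obtains such an effect from Bell pairs. That scheme uses the recorded outcomes
to decide how to act on the input, whereas the PBT measurement ignores them.
We ask how much can be gained in this way.

We answer this for every finite-outcome measurement with an unknown orientation
(Theorem~\ref{thm:main}). The rate $N^{-2}$ holds exactly when the operators
living on the supports of the individual effects fail to span all matrices.
Otherwise the error is eventually zero if some effect is invertible, and is
$e^{-\Theta(N)}$ if none is. For example, a symmetric informationally complete
(SIC) measurement can be stored to error $\eps$ with $\Theta(\log(1/\eps))$
uses. PBT needs order $\eps^{-1/2}$ uses, and we show that a classical memory
needs $\Omega(1/\eps)$.

The exponential bound is a case of a result about channels
(Theorem~\ref{thm:channel}). It applies whenever the products
$K_a^\dagger K_{a'}$ of the Kraus operators span all matrices. For channels with
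an invertible Choi matrix, unbiased tomography already gives an exponentially
small error. The theorem also covers the boundary of the set of channels,
including extreme points such as SIC measurements and amplitude damping, and it
needs no covariance. For compact families closed under rotations of the input,
the spanning condition is necessary as well (Theorem~\ref{thm:dichotomy}). The
same span is the confusability graph of zero-error
communication~\cite{duan} and decides whether Heisenberg scaling is possible in
metrology~\cite{zhou}.

Section~\ref{sec:formulation} defines the problem and states the three theorems.
Section~\ref{sec:bounds} describes the retrieval procedure and the matching
lower bounds. Section~\ref{sec:qubit} works out the classification for a qubit,
and Section~\ref{sec:conclusion} lists what remains open. The appendices contain
the proofs.

\section{Problem formulation}\label{sec:formulation}

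\subsection{Mathematical framework}

Let $\HH_d=\mathbb{C}^d$ with $d\ge2$, and let $\mathrm{M}(\HH_d)$ be the space
of matrices on it. We write $\|\cdot\|_p$ for the Schatten norms,
$\overline{X}$ for the complex conjugate of $X$, and
$\ketv{X}=\sum_x X\ket{x}\otimes\ket{x}$. A channel $\Lambda$ has input $\HH_d$,
a finite-dimensional output $B$, and Kraus operators $K_a$. Its Choi matrix
$J=\sum_a\ketv{K_a}\brav{K_a}$ acts on $B\otimes A$, where $A=\HH_d$, and
\begin{equation}
\Lambda(\rho)=\tr_A\!\left[J(\Id\otimes\rho^\top)\right].
\end{equation}
The \emph{Choi state} $\omega=J/d$ is produced by applying $\Lambda$ to half of
a Bell pair. It satisfies $\tr_B\omega=\Id/d$. We identify an operator $X$ on
$A$ with $\Id_B\otimes X$. For a unitary $U$ we put
$\Lambda_U(\rho)=\Lambda(U^\dagger\rho U)$.

The \emph{Kraus span} of $\Lambda$ is
$\Sp(\Lambda)=\mathrm{span}\{K_a^\dagger K_{a'}\}$. We call it \emph{full} if it
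equals $\mathrm{M}(\HH_d)$. To quantify this, consider the real symmetric form
$\mathsf{T}(X,Y)=d\tr(\omega X\omega Y)$ on Hermitian operators on $A$, and
define the \emph{gap}
\begin{equation}
\gamma(\Lambda)=\min\left\{\mathsf{T}(X,X):\
X=X^\dagger,\ \tr X=0,\ \|X\|_2=1\right\}.
\end{equation}
Expanding $\omega$ gives
\begin{equation}
\mathsf{T}(X,X)=\frac1d\sum_{a,a'}
\left|\tr(K_a^\dagger K_{a'}X^\top)\right|^2 .
\end{equation}
The Kraus span contains $\Id$ and is closed under adjoints. Hence it is full if
and only if $\gamma(\Lambda)>0$. The gap is continuous in $\Lambda$ and
satisfies $\gamma(\Lambda_U)=\gamma(\Lambda)$. Since $\omega\le\Id$, it is at
most $1$.

A measurement is a finite list of nonzero effects $M_1,\dots,M_k\ge0$ that sum
to $\Id$. We identify it with the channel
$\MM(\rho)=\sum_i\tr(M_i\rho)\proj{i}$. Then $\MM_U$ has effects
$M_{U,i}=UM_iU^\dagger$, and
\begin{equation}
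\Sp(\MM)=\sum_i\Pi_i\,\mathrm{M}(\HH_d)\,\Pi_i ,
\end{equation}
where $\Pi_i$ projects onto the support of $M_i$. For rank-one effects, the
Kraus span is full exactly when $\MM$ is informationally complete.

\subsection{Learning setup}

A black box contains an unknown member $\Lambda$ of a known family $\Fam$. A
learning scheme calls the box $N$ times, with arbitrary channels between the
calls, and ends with a memory state of any size. A fixed retrieval channel then
acts on the memory and the input. Let $\QQ_\Lambda$ be the resulting channel on
the input. The optimal error is
\begin{equation}
\eps_N=\inf_{\text{schemes}}\ \sup_{\Lambda\in\Fam}\
\tfrac12\|\QQ_\Lambda-\Lambda\|_\diamond .
\end{equation}
We use three variants.
\begin{itemize}
\item $\eps_N^{\rm Bell}$ is the optimum over \emph{Bell-pair schemes}, whose
memory is $\omega^{\otimes N}$.
\item $\eps_N^{\rm cl}$ is the optimum over schemes that measure the memory
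before the input arrives and keep only the result. The calls may still be
coherent and adaptive.
\item $p_N$ is the optimal worst-case failure probability of \emph{exact}
schemes. Their retrieval reports success or failure, and the success branch
equals $q(\Lambda)\Lambda$ for some number $q(\Lambda)$.
\end{itemize}
Each variant is at least $\eps_N$.

For von Neumann measurements, $\eps_N=1-F_d$, where $F_d$ is the optimal average
fidelity of~\cite{source}. Indeed, inputs taken from the measured basis give
$1-F_d\le\eps_N$. Conversely, after averaging a scheme over rotations and
relabelings, the retrieved measurement is a mixture in which the correct one has
weight equal to the average fidelity. Our first theorem therefore contains the
main theorem of~\cite{source}.

\begin{theorem}\label{thm:main}
Let $\MM$ be a measurement on $\HH_d$, and let
$\Fam=\{\MM_U: U\text{ unitary}\}$. As $N\to\infty$, with constants that depend
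on $\MM$, the following rates hold.
\begin{equation*}
\begin{array}{c|l|c|c|c}
\text{class}&\text{condition}&\eps_N&\eps_N^{\rm Bell}&p_N\\\hline
\mathrm{I}&\text{some effect is invertible}&0&0&0\\
\mathrm{II}&\text{no effect is invertible, }\Sp(\MM)\text{ is full}&
e^{-\Theta(N)}&e^{-\Theta(N)}&e^{-\Theta(N)}\\
\mathrm{III}&\Sp(\MM)\text{ is not full}&
\Theta(N^{-2})&\Theta(N^{-1})&\Theta(N^{-1})
\end{array}
\end{equation*}
Here $0$ means exactly zero for all sufficiently large $N$. Moreover,
$\eps_N^{\rm cl}=\Omega(1/N)$ in class II.
\end{theorem}

An invertible effect makes the Kraus span full, so every measurement lies in
exactly one class. The upper bounds in class II come from the next theorem.

\begin{theorem}\label{thm:channel}
Fix the input and output dimensions and a number $0<\gamma\le1$. There is a
retrieval procedure that runs in rounds, consumes three copies of the Choi state
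per round, and has the following properties.
\begin{enumerate}
\item[(a)] For every channel $\Lambda$ and every $t\ge1$, the branch in which
it stops in round $t$ equals $q_t\Lambda$ for some number
$q_t=q_t(\Lambda)\ge0$.
\item[(b)] If $\gamma(\Lambda)\ge\gamma$, then the probability that it has not
stopped after $t$ rounds is
\begin{equation}\label{eq:tail}
1-\sum_{s=1}^t q_s\le e^{-\kappa t},\qquad \kappa=\frac{\gamma^2}{400\,d^6}.
\end{equation}
\end{enumerate}
\end{theorem}

With an unlimited supply of Choi states, a channel as in (b) is thus retrieved
with no error and no failure, and the expected number of copies consumed is
finite.

\begin{theorem}\label{thm:dichotomy}
Let $\Fam$ be a compact family of channels of fixed dimensions, closed under
$\Lambda\mapsto\Lambda_U$. If every member has a full Kraus span, then
$\eps_N$, $\eps_N^{\rm Bell}$ and $p_N$ are at most $e^{-\Omega(N)}$. Otherwise
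$\eps_N=\Theta(N^{-2})$, $\eps_N^{\rm Bell}=\Theta(N^{-1})$ and
$p_N=\Theta(N^{-1})$.
\end{theorem}

\section{Error bounds}\label{sec:bounds}

\subsection{Upper bound}\label{sec:upper}

Projecting the input and the system $A$ of a Choi state onto a Bell state
applies $\Lambda$ to the input, but a failed attempt destroys the input. We
therefore make weak attempts. A failed weak attempt multiplies the input by a
known invertible matrix. These distortions accumulate as a random walk, and we
steer the walk by slightly deforming the Choi states used later. Realizing a
measurement by a walk of weak measurements is an idea from~\cite{oreshkov}. The
deformation is a nonunitary relative of the partial swap of~\cite{lloyd}.

\emph{One round.} Put $m=d^2-1$ and $b=dm$. Let $D_1,\dots,D_m$ be a
Hilbert--Schmidt orthonormal basis of the traceless Hermitian matrices. For
$y=(j,s)$ with $s=\pm1$, define
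\begin{equation}
E_y=\frac{\Id+sD_j}{2m},\qquad Z_y=s\,b\,D_j .
\end{equation}
The $E_y$ form a measurement. A round takes a state $\nu$ on $B\otimes A$, a
positive definite matrix $G$, and a weight $\tau\ge0$ such that all the matrices
\begin{equation}\label{eq:update}
G^{(y)}=G-\tau(\Id+Z_y)
\end{equation}
are positive definite. It acts on the input and $A$ with the Kraus operators
\begin{equation}\label{eq:kraus}
R_{\rm stop}=\sqrt{\tau d}\,\brav{\Id}
\left(\overline{G}^{\,-1/2}\otimes\Id\right),
\qquad
R_y=\overline{G^{(y)}}^{\,1/2}\,\overline{G}^{\,-1/2}\otimes\sqrt{E_y}.
\end{equation}
On the outcome ``stop'' it outputs $B$. On the outcome $y$ it discards $A$ and
$B$, keeps the input, and replaces $G$ by $G^{(y)}$.

We run rounds $t=1,2,\dots$ on fresh states, starting from $G_0=\Id$, and write
$G_t$ for the matrix after round $t$. The pair $(\nu_t,\tau_t)$ may depend on
$y_1,\dots,y_{t-1}$ and on classical randomness that does not involve the input.
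The record of outcomes is discarded at the end. The symbols $\E$ and
$\mathbb{P}$ refer to an auxiliary classical process that never stops, in which
$y_t$ is drawn with conditional probability $\tr(\nu_tE_{y_t})$.

\begin{lemma}\label{lem:round}
The operators~\eqref{eq:kraus} form an instrument. The branch that stops in
round $t$ has Choi matrix $d\,\E[\tau_t\nu_t]$.
\end{lemma}

\emph{Deformed Choi states.} The deformation has to be carried out without
knowing $\omega$.

\begin{lemma}\label{lem:tilt}
For every Hermitian $X$ on $A$ with $\|X\|_\infty\le1$ there is a channel that
maps $\omega^{\otimes3}$, for every Choi state $\omega$, to
\begin{equation}\label{eq:tilt}
\omega_X=\omega+\tfrac12\left[\omega X\omega-\tr(\omega X\omega)\,\omega\right].
\end{equation}
\end{lemma}

\emph{The procedure.} Put $\beta=\gamma/3$ and $\eta=\beta/(22b^2)$. Start from
$G=\Id$ and repeat the following steps until a round stops.
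\begin{enumerate}
\item Write $G=g(\Id+\beta X)$ with $\tr X=0$, and put $\Delta=1-\|X\|_2^2$.
\item Turn three fresh copies of $\omega$ into $\nu=\omega_X$.
\item Run one round with the weight $\tau=\eta\beta g\Delta$.
\end{enumerate}
The factor $\Delta$ shortens the steps near the sphere $\|X\|_2=1$, so the walk
never reaches it. When the gap is positive, the deformation pushes $X$ toward
zero, and $g$ then decreases geometrically. Finally, the law of the walk is
symmetric under $X\mapsto-X$, and $\omega_X-\omega$ is linear in $X$. The
deformations therefore cancel exactly in the retrieved channel.
Appendix~\ref{app:channel} proves these three claims and, with them,
Theorem~\ref{thm:channel}.

The copies that a retrieval does not reach are left intact. This gives storage
of many uses at a linear rate.

\begin{corollary}\label{cor:many}
Let $0<\eps<1$ and $0<\gamma\le1$. Any circuit that makes $n$ calls, possibly
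adaptive, to an unknown channel with $\gamma(\Lambda)\ge\gamma$ can be run
exactly, with heralded failure probability at most $\eps$, from
\begin{equation}
3\left\lceil 800\,d^6\gamma^{-2}\left(n+\ln(1/\eps)\right)\right\rceil
\end{equation}
copies of the Choi state.
\end{corollary}

For comparison, replacing each call by PBT with Bell pairs takes
$O(d^2n^2/\eps)$ copies for total error $\eps$. For a single retrieval, the
promise on the gap can be dropped.

\begin{corollary}\label{cor:universal}
For fixed dimensions there is one sequence of Bell-pair schemes that is exact
for every channel and fails with probability $e^{-\Omega(N)}$ on each channel
with a full Kraus span. The constant in the exponent depends on the channel.
\end{corollary}

If an effect is invertible, the failures can be absorbed into its outcome, in
the spirit of the binary schemes of~\cite{fiurasek,source}.

\begin{lemma}\label{lem:perfect}
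If $\MM$ has an invertible effect, then $\eps_N^{\rm Bell}=0$ for the family
$\{\MM_U\}$ and all sufficiently large $N$.
\end{lemma}

The corollaries are proved in Appendix~\ref{app:cor}, and
Lemma~\ref{lem:perfect} in Appendix~\ref{app:perfect}.

\subsection{Lower bound}

If the Kraus span is not full, the channel sends two suitable entangled inputs
to orthogonal outputs~\cite{duan}. Rotating the channel together with one of
these inputs keeps the outputs orthogonal, although the inputs now overlap. Only
the memory can supply the missing distinguishability. This is the argument
of~\cite{nielsen}; see~\cite{hokkyo} for a general quantitative form.

\begin{lemma}\label{lem:poly}
If $\Sp(\Lambda)$ is not full, then for the family $\{\Lambda_U\}$ and all
$N\ge1$,
\begin{equation}
\eps_N\ge\frac{1}{64d^2N^2},\qquad
\eps_N^{\rm Bell}\ge\frac{1}{64d^2N},\qquad
p_N\ge\frac{1}{4dN}.
\end{equation}
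\end{lemma}

If no effect is invertible, each outcome is impossible for some input. Along a
one-parameter group of rotations, the memory is a trigonometric polynomial of
degree $N$. The impossible outcomes bound each of its coefficients in terms of
the previous one.

\begin{lemma}\label{lem:exp}
If no effect of $\MM$ is invertible, there is a constant $C$ such that
$\eps_N\ge\frac12C^{-2N-2}$ for the family $\{\MM_U\}$.
\end{lemma}

Finally, a full Kraus span confines estimation of the rotation to the standard
quantum limit~\cite{demkowicz,zhou}. This limits a classical memory.

\begin{lemma}\label{lem:classical}
If $\Sp(\MM)$ is full and some effect is not invertible, then
$\eps_N^{\rm cl}=\Omega(1/N)$ for the family $\{\MM_U\}$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:lower}.
Appendix~\ref{app:main} deduces Theorems~\ref{thm:main}
and~\ref{thm:dichotomy}.

\section{Qubit case}\label{sec:qubit}

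A qubit measurement with an effect of rank two lies in class I. In particular,
a von Neumann measurement with any known positive amount of white noise can be
stored perfectly from finitely many uses.

Every other qubit measurement has effects
$M_i=c_i(\Id+\vec n_i\cdot\vec\sigma)$ with unit vectors $\vec n_i$. Its gap is
the least eigenvalue of $\sum_ic_i^2\,\vec n_i\vec n_i^{\top}$. It therefore
lies in class II if the vectors $\vec n_i$ span $\mathbb{R}^3$, and in class III
if they do not. In the following examples the randomly chosen basis is uniform
and is reported with the outcome.
\begin{equation*}
\begin{array}{l|c|c}
\text{measurement}&\gamma(\MM)&\eps_N\\\hline
\text{von Neumann}&0&\Theta(N^{-2})\\
\text{trine}&0&\Theta(N^{-2})\\
\text{one of two Pauli bases at random}&0&\Theta(N^{-2})\\
\text{one of three Pauli bases at random}&1/18&e^{-\Theta(N)}\\
\text{tetrahedron (SIC)}&1/12&e^{-\Theta(N)}
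\end{array}
\end{equation*}

For rank-one effects, passing from $\omega$ to $\omega_X$ only changes the
probabilities of the recorded outcomes. This moves the Bloch vector of $A$
within the span of the Bloch vectors of the $\overline{M_i}$. If they lie in a
plane, the walk cannot be steered in the normal direction. If they span
$\mathbb{R}^3$, it can be steered in every direction.

The constants in Theorem~\ref{thm:channel} are not optimized. For the
tetrahedron, Eq.~\eqref{eq:tail} has $\kappa\approx2.7\cdot10^{-7}$, so our
bound overtakes PBT only for very large $N$.

\section{Conclusions and discussion}\label{sec:conclusion}

For a measurement of unknown orientation, the optimal error of storage and
retrieval is eventually zero, exponentially small, or of order $N^{-2}$. The
rate found in~\cite{source} is the third case, and it is caused by a Kraus span
that is not full. In the first two cases Bell pairs already achieve the stated
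rates. In the second case a quantum memory saves exponentially many uses, as a
function of the precision, over a classical one.

Several questions remain. We have not found the optimal exponent in class II,
or its dependence on $d$ and $\gamma$, and adaptive storage may increase it. For
channels with quantum outputs, Theorem~\ref{thm:dichotomy} separates polynomial
from exponentially small error, but it does not say when the error vanishes.
For families that are not closed under rotations of the input, a gap bounded
away from zero is sufficient for exponential decay but not necessary, as Pauli
channels show.

\appendix

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Summing over the signs gives
\begin{equation}\label{eq:frame}
\sum_y\overline{(\Id+Z_y)}\otimes E_y
=\Id\otimes\Id+d\sum_j\overline{D_j}\otimes D_j
=d\,\ketv{\Id}\brav{\Id}.
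\end{equation}
Hence
$\tau d\,\ketv{\Id}\brav{\Id}+\sum_y\overline{G^{(y)}}\otimes E_y
=\overline{G}\otimes\Id$. Multiplying on both sides by
$\overline{G}^{\,-1/2}\otimes\Id$ gives
$R_{\rm stop}^\dagger R_{\rm stop}+\sum_yR_y^\dagger R_y=\Id$.

Condition on the additional randomness. Along a history
$h=(y_1,\dots,y_{t-1})$, the factors acting on the input telescope. An input
$\rho$ therefore becomes
$\mathbb{P}(h)\,\overline{G}_{t-1}^{\,1/2}\,\rho\,\overline{G}_{t-1}^{\,1/2}$.
Applying $R_{\rm stop}$ to this operator and $\nu_t$ gives
\begin{equation}
\mathbb{P}(h)\,\tau_t\,d\,\tr_A\!\left[\nu_t(\Id\otimes\rho^\top)\right].
\end{equation}
Summing over $h$ and averaging over the additional randomness proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\Swap$ swap the first two copies of $B\otimes A$, and let $X_2$ be $X$
acting on the second copy. The operator $L=(\Id+X_2\Swap)/2$ is a contraction.
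Apply the instrument with Kraus operators $L$ and $\sqrt{\Id-L^\dagger L}$.
Output the first copy on the first outcome and the third copy on the second
outcome, and forget the outcome. From $X_2\Swap=\Swap X_1$ and
$\tr_2[\Swap(P\otimes Q)]=QP$ we get
\begin{equation}
\tr_2\!\left[L(\omega\otimes\omega)L^\dagger\right]
=\tfrac14\left(1+\tr(X^2\omega)\right)\omega+\tfrac12\,\omega X\omega .
\end{equation}
The second outcome contributes a multiple of $\omega$. The output is thus
$c\,\omega+\frac12\omega X\omega$ for some $c$, and unit trace gives
Eq.~\eqref{eq:tilt}.
\end{proof}

Let $g_t,X_t,\Delta_t$ be the quantities that step 1 of the procedure assigns to
$G_t$. Initially $g_0=\Delta_0=1$ and $X_0=0$.

\begin{lemma}\label{lem:walk}
For every history, $g_t>0$ and $\Delta_t>0$, so the procedure is well defined
for every channel. If $\gamma(\Lambda)\ge\gamma$, then
$\E[g_t/\Delta_t]\le e^{-\kappa t}$.
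\end{lemma}

\begin{proof}
Consider a round that starts with $g>0$ and $0<\Delta\le1$. Write $Z=Z_y$ and
$u=\eta\beta\Delta<1$, so that $\tau=ug$. By Eq.~\eqref{eq:update}, the new
values are
\begin{equation}\label{eq:walk}
g'=(1-u)g,\qquad X'=\frac{X-\eta\Delta Z}{1-u}.
\end{equation}
Since $\|Z\|_2=b$,
\begin{equation}\label{eq:barrier}
(1-u)^2\Delta'=\Delta-2u+u^2+2\eta\Delta\tr(XZ)-\eta^2\Delta^2b^2
\ \ge\ \Delta(1+w),
\end{equation}
where
\begin{equation}
w=2\eta\tr(XZ)-2\eta\beta-\eta^2b^2 .
\end{equation}
We have $b\ge6$, $\beta\le1/3$ and $\eta b\le1/396$. Therefore
\begin{equation}\label{eq:w}
|w|\le\eta b\left(2+\tfrac19+\tfrac1{396}\right)\le2.2\,\eta b<\tfrac12 .
\end{equation}
It follows that $g'>0$ and $\Delta'>0$ for every $y$. Then $\|X'\|_\infty<1$, so
$G^{(y)}=g'(\Id+\beta X')$ is positive definite and Lemma~\ref{lem:tilt} applies
in the next round. The first claim follows by induction.

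Because $\tr(\omega D_j)=0$, the conditional law of $y=(j,s)$ is
\begin{equation}\label{eq:law}
\tr(\omega_XE_y)=\frac{1}{2m}\left(1+\frac{s}{2d}\,\mathsf{T}(X,D_j)\right).
\end{equation}
In the rest of this proof, expectations are conditional on the past. By
Eq.~\eqref{eq:law}, $\E Z=\frac12\sum_j\mathsf{T}(X,D_j)D_j$. If
$\gamma(\Lambda)\ge\gamma=3\beta$, this gives
\begin{equation}
2\,\E\tr(XZ)=\mathsf{T}(X,X)\ge3\beta(1-\Delta),
\qquad\text{and so}\qquad
\E w\ge\eta\beta-3u-\eta^2b^2 .
\end{equation}
By Eq.~\eqref{eq:w}, $(1+w)^{-1}\le1-w+2w^2\le1-w+10\eta^2b^2$. Since
$11\eta^2b^2=\eta\beta/2$, we obtain
\begin{equation}
\E\frac{1}{1+w}\le1+3u-\frac{\eta\beta}{2}\le e^{3u-\eta\beta/2}.
\end{equation}
The number $u$ is determined by the past, and $(1-u)^3\le e^{-3u}$. Hence
Eqs.~\eqref{eq:walk} and~\eqref{eq:barrier} give
\begin{equation}
\E\frac{g'}{\Delta'}\le\frac{g}{\Delta}\,(1-u)^3\,\E\frac1{1+w}
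\le e^{-\eta\beta/2}\,\frac{g}{\Delta}.
\end{equation}
Finally, $\eta\beta/2=\gamma^2/(396b^2)\ge\kappa$ because $b<d^3$. Iterating
proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Let $\Lambda$ be any channel. Reverse all the signs $s$ in a history. By
Eq.~\eqref{eq:walk} and induction, this replaces each $X_t$ by $-X_t$ and leaves
each $g_t$, $\Delta_t$ and $\tau_t$ unchanged. By Eq.~\eqref{eq:law}, it also
preserves the probability of the history. Hence $\E[\tau_tX_{t-1}]=0$. Since
$\omega_X-\omega$ is linear in $X$, Lemma~\ref{lem:round} shows that the branch
stopping in round $t$ has Choi matrix
\begin{equation}
d\,\E\!\left[\tau_t\,\omega_{X_{t-1}}\right]=\E[\tau_t]\,J .
\end{equation}
This proves (a) with $q_t=\E\tau_t$. Moreover $\tau_t=g_{t-1}-g_t$, so
\begin{equation}
1-\sum_{s=1}^tq_s=\E g_t\le\E[g_t/\Delta_t].
\end{equation}
Lemma~\ref{lem:walk} now gives (b).
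\end{proof}

\section{Proof of Corollaries~\ref{cor:many} and~\ref{cor:universal}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Suppose that $3R$ copies are available. Replace each call by the procedure of
Theorem~\ref{thm:channel}, run on unused copies, and report failure if the
copies run out. By (a), the branch in which the calls take $t_1,\dots,t_n$
rounds equals $q_{t_1}\cdots q_{t_n}$ times the original circuit. The simulation
is therefore exact. It fails with probability $\Pr(T_1+\dots+T_n>R)$, where the
$T_i$ are independent with law $(q_t)$.

By (b), $T_i-1$ is stochastically dominated by an exponential variable of rate
$\kappa$. The mean of $e^{\kappa T_i/2}$ is thus at most $2e^{\kappa/2}\le e$.
Markov's inequality bounds the failure probability by $e^{n-\kappa R/2}$, which
is at most $\eps$ once $R\ge2(n+\ln(1/\eps))/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
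The gap is the least eigenvalue of the symmetric matrix $\mathsf{T}(D_j,D_l)$.
Each entry is the mean on $\omega^{\otimes2}$ of a bounded observable, namely
the Hermitian part of $d\,\Swap(D_j\otimes D_l)$. Use half of the copies to
estimate the entries with $j\le l$ by sample means, and let $\hat\gamma$ be the
least eigenvalue of the resulting symmetric matrix. Report failure if
$\hat\gamma\le0$. Otherwise run the procedure on the remaining copies with the
parameter $\min\{\hat\gamma/2,1\}$.

By (a), this scheme is exact whatever the estimate is. If $\gamma(\Lambda)>0$,
Hoeffding's inequality shows that the parameter lies in
$[\gamma(\Lambda)/4,\gamma(\Lambda)]$ except with probability $e^{-\Omega(N)}$.
In that range (b) applies.
\end{proof}

\section{Proof of Lemma~\ref{lem:perfect}}\label{app:perfect}

Let $M_1\ge\mu\Id$ with $0<\mu\le1$, and put $\tau=(1+\mu)/N$. The Choi state of
$\MM_U$ is $\frac1d\sum_i\proj{i}\otimes\overline{M_{U,i}}$. For
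$t=1,\dots,N$ proceed as follows. Abort if the least eigenvalue of $G_{t-1}$ is
at most $\tau(1+b)$. Otherwise read the outcome $i_t$ recorded in the $t$-th
copy, and run a round on that copy, with weight $0$ if $i_t=1$ and weight $\tau$
if $i_t\ne1$. Since $\|\Id+Z_y\|_\infty\le1+b$, every round is well defined.

In the auxiliary process the pairs $(i_t,y_t)$ are independent and identically
distributed. Until the procedure aborts,
\begin{equation}
G_t=\Id-\tau\sum_{s\le t}Y_s,\qquad
Y_s=\begin{cases}\Id+Z_{y_s},&i_s\ne1,\\0,&i_s=1.\end{cases}
\end{equation}
Use this formula to define $G_t$ for all $t\le N$. For every matrix $P$ we have
$\sum_y\tr(E_yP)(\Id+Z_y)=dP$. Hence
\begin{equation}
\E Y_s=\Id-\overline{M_{U,1}}\le(1-\mu)\Id,\qquad \E G_t\ge\mu^2\Id .
\end{equation}
Take $N$ so large that $\tau(1+b)\le\mu^2/2$. An abort then requires
$\|G_t-\E G_t\|_2\ge\mu^2/2$ for some $t$. Since $\|Y_s\|_2^2\le d+b^2$, Doob's
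maximal inequality gives
\begin{equation}
\mathbb{P}(\text{abort})\le4N\tau^2(d+b^2)/\mu^4=O(1/N),
\end{equation}
uniformly in $U$.

The event that copy $t$ is reached without an abort depends only on the earlier
copies. By Lemma~\ref{lem:round}, stopping with an outcome $i\ne1$ therefore has
the effect $r(U)M_{U,i}$, where
\begin{equation}
r(U)=\tau\sum_{t=1}^N\mathbb{P}(\text{no abort before copy }t\text{ is read})
\ge(1+\mu)\left(1-O(1/N)\right).
\end{equation}
For large $N$ we have $r(U)\ge1$ for all $U$.

To remove the dependence on $U$, first draw a Haar random unitary $W$, apply
$\overline W$ to every system $A$, and apply $W$ to the input. The memory
becomes that of $\MM_{WU}$. On the original input the effects are then
$\bar rM_{U,i}$ for $i\ne1$, where $\bar r=\int r(W)\,dW\ge1$. Keep such an
outcome with probability $1/\bar r$, and output $1$ in every other case. The
effects for $i\neq1$ now equal $M_{U,i}$. By normalization, the remaining effect
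equals $M_{U,1}$. \qed

\section{Proof of the lower bounds}\label{app:lower}

Let $V$ be a Stinespring isometry of $\Lambda$, so that $VU^\dagger$ is one for
$\Lambda_U$. Purify the initial state of a scheme and all its intermediate
channels, and keep all environments. The memory is then a marginal of the unit
vector
\begin{equation}\label{eq:memory}
\ket{\pi(U)}=W_N(VU^\dagger\otimes\Id)\cdots W_1(VU^\dagger\otimes\Id)\ket{\xi},
\end{equation}
where the isometries $W_t$ and the vector $\ket\xi$ do not depend on $U$. We
regard the retrieval as acting on the input and $\ket{\pi(U)}$. Below, $\eps$ is
the worst-case error of the scheme.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Choose a Hermitian $H$ orthogonal to $\Sp(\Lambda)$ with $\|H\|_1=1$. It is
traceless, so $\|H\|_\infty\le1/2$. Also $\|H\|_2^2\ge1/d$. The unit vectors
\begin{equation}
\ket{\Psi_0}=\ketv{|H|^{1/2}},\qquad
\ket{\Psi_1}=\ketv{\mathrm{sgn}(H)|H|^{1/2}}
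\end{equation}
satisfy $\bra{\Psi_0}(P\otimes\Id)\ket{\Psi_1}=\tr(PH)$ for all $P$. Taking
$P=K_a^\dagger K_{a'}$ shows that $\Lambda$, acting on the first factor, sends
them to states $\rho_0,\rho_1$ with orthogonal supports.

Let $U_\theta=e^{i\theta H}$ with $0<\theta\le1$. The channel
$\Lambda_{U_\theta}$ sends $(U_\theta\otimes\Id)\ket{\Psi_1}$ to $\rho_1$. Apply
the retrieval to the two vectors
\begin{equation}
\ket{\Psi_0}\otimes\ket{\pi(\Id)}\qquad\text{and}\qquad
(U_\theta\otimes\Id)\ket{\Psi_1}\otimes\ket{\pi(U_\theta)},
\end{equation}
and then measure the projector onto the support of $\rho_0$. This identifies
each vector with error probability at most $\eps$. By monotonicity of the
fidelity, their overlap satisfies
\begin{equation}
o:=\left|\tr(U_\theta H)\right|\,
\left|\braket{\pi(\Id)}{\pi(U_\theta)}\right|\le2\sqrt\eps .
\end{equation}
For an exact scheme with failure probability at most $p$, the only outcome that
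both vectors can produce is failure, so $o\le p$.

Let $\lambda_j$ be the eigenvalues of $H$. Taking the imaginary part gives
\begin{equation}
|\tr(U_\theta H)|\ge\sum_j\lambda_j\sin(\theta\lambda_j)
\ge\frac\theta2\|H\|_2^2\ge\frac{\theta}{2d}.
\end{equation}
Changing the factors in Eq.~\eqref{eq:memory} one at a time gives
$\|\pi(U_\theta)-\pi(\Id)\|\le N\theta/2$. For $\theta=1/N$ the two memory
vectors therefore have overlap at least $1/2$, and $o\ge1/(4dN)$. This proves
the bounds on $\eps_N$ and $p_N$.

For a Bell-pair scheme the memory vectors have overlap
$|\tr(U_\theta)/d|^N\ge(1-\theta^2/8)^N$. This is at least $1/2$ for
$\theta=N^{-1/2}$, which gives $o\ge1/(4d\sqrt N)$ and the remaining bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Choose unit vectors $v_i\in\ker M_i$ and a unit vector $f$ such that all the
numbers $\alpha_i=\braket{f}{v_i}$ are nonzero. Put $\alpha=\min_i|\alpha_i|$
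and $v_i'=v_i-\alpha_if$. For $|z|=1$ let $U_z=\Id+(z-1)\proj f$. Then
$U_zv_i=v_i'+z\alpha_if$. By Eq.~\eqref{eq:memory} and Parseval's identity,
\begin{equation}
\pi(U_z)=\sum_{n=0}^Nz^{-n}\pi_n,\qquad\sum_{n=0}^N\|\pi_n\|^2=1 .
\end{equation}

Let $Q_1,\dots,Q_k$ be the effects, on the input and the memory, of the
retrieval followed by reading its output. Under $\MM_{U_z}$, the input $U_zv_i$
never gives the outcome $i$. Hence
$\|\sqrt{Q_i}\,(U_zv_i\otimes\pi(U_z))\|\le\sqrt\eps$ for all $|z|=1$. Every
Fourier coefficient of this vector obeys the same bound. With $\pi_{-1}=0$, the
coefficient of $z^{1-n}$ gives
\begin{equation}
\left\|\sqrt{Q_i}\left(\alpha_if\otimes\pi_n+v_i'\otimes\pi_{n-1}\right)\right\|
\le\sqrt\eps ,\qquad 0\le n\le N .
\end{equation}
So $\alpha\|\sqrt{Q_i}(f\otimes\pi_n)\|\le\sqrt\eps+\|\pi_{n-1}\|$. Squaring and
summing over $i$ yields
\begin{equation}
\|\pi_n\|\le\frac{\sqrt k}{\alpha}\left(\sqrt\eps+\|\pi_{n-1}\|\right).
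\end{equation}
Put $C=1+\sqrt k/\alpha\ge2$. By induction,
$\sqrt\eps+\|\pi_n\|\le C^{n+1}\sqrt\eps$. Therefore
$1\le\eps\sum_{n=0}^NC^{2n+2}\le2\eps\,C^{2N+2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Suppose that $M_1$ is not invertible. Choose a unit vector $v\in\ker M_1$ and a
unit eigenvector $v'$ of $M_1$ with eigenvalue $2\mu>0$. Put
$f=(v+v')/\sqrt2$ and $U_\theta=e^{i\theta\proj f}$. Then
\begin{equation}\label{eq:diff}
\bra fM_1\ket f=\mu,\qquad U_\theta v-v=(e^{i\theta}-1)f/\sqrt2 .
\end{equation}

We first bound the speed of the memory, as in~\cite{demkowicz}. The Kraus span
is full, so there is a Hermitian $h$ on the environment with
$V^\dagger hV=\proj f$. The isometry $V_\theta=e^{i\theta h}VU_\theta^\dagger$
dilates $\MM_{U_\theta}$, and its derivative satisfies
\begin{equation}
V_\theta^\dagger\dot V_\theta=0,\qquad
\|\dot V_\theta\|_\infty\le c:=1+\|h\|_\infty .
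\end{equation}
Use $V_\theta$ in place of $VU^\dagger$ in Eq.~\eqref{eq:memory}. The derivative
of the memory vector is a sum of $N$ terms of norm at most $c$. They are
pairwise orthogonal, because the inner product of two terms contains
$V_\theta^\dagger\dot V_\theta$ or its adjoint at the later of the two calls.
The derivative therefore has norm at most $c\sqrt N$. Consequently the laws
$P_0$ and $P_\theta$ of the classical record are within $c\sqrt N\theta$ in total
variation.

Let $Q_x$ be the effect of outcome $1$ in the measurement retrieved from the
record $x$. By Eq.~\eqref{eq:diff} and the parallelogram law,
\begin{equation}
\bra vQ_x\ket v+\bra vU_\theta^\dagger Q_xU_\theta\ket v
\ge\tfrac14|e^{i\theta}-1|^2\bra fQ_x\ket f .
\end{equation}
The first term has mean at most $\eps$ under $P_0$, and the second has mean at
most $\eps$ under $P_\theta$. The mean of $\bra fQ_x\ket f$ under $P_0$ is at
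least $\mu-\eps$. Integrating against the measure $\min\{P_0,P_\theta\}$ gives
\begin{equation}
2\eps\ge\tfrac14|e^{i\theta}-1|^2\left(\mu-\eps-c\sqrt N\theta\right).
\end{equation}
Take $\theta=\mu/(2c\sqrt N)$. Then either $\eps\ge\mu/4$ or
$\eps\ge\mu|e^{i\theta}-1|^2/32$. In both cases $\eps=\Omega(1/N)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:dichotomy}}
\label{app:main}

We use three published facts about PBT with $N$ ports in fixed dimension $d$.
\begin{enumerate}
\item There is a deterministic protocol with entanglement fidelity
$F_*=1-O(N^{-2})$~\cite{christandl}.
\item There is one that uses $N$ Bell pairs and has
$F_*\ge1-(d^2-1)/N$~\cite{ishizaka}.
\item There is a heralded protocol that teleports exactly with probability
$N/(N+d^2-1)$~\cite{studzinski}.
\end{enumerate}
Averaging a deterministic protocol over unitary conjugations turns its channel
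into a mixture in which the identity has weight $F_*$. For Bell pairs, the
rotations of the ports can be moved to the other halves. Applying $\Lambda$ to
every port, as in~\cite{ishizaka,source}, therefore gives for every family
\begin{equation}\label{eq:pbt}
\eps_N=O(N^{-2}),\qquad\eps_N^{\rm Bell}=O(N^{-1}),\qquad p_N=O(N^{-1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that all Kraus spans are full. By continuity and compactness, the gap
has a positive minimum $\gamma$ on $\Fam$. Run the procedure of
Theorem~\ref{thm:channel} for $\lfloor N/3\rfloor$ rounds. This is an exact
Bell-pair scheme with failure probability at most
$e^{-\kappa\lfloor N/3\rfloor}$. Outputting a fixed state on failure gives the
same bound on the error. If instead some Kraus span is not full, the rates
follow from Lemma~\ref{lem:poly} and Eq.~\eqref{eq:pbt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
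Class I follows from Lemma~\ref{lem:perfect}, since a scheme with no error is an
exact scheme that never fails. In class II, Theorem~\ref{thm:dichotomy} gives
the upper bounds. Lemma~\ref{lem:exp} gives the lower bounds, because
$\eps_N^{\rm Bell}$ and $p_N$ are at least $\eps_N$, and
Lemma~\ref{lem:classical} gives the bound for a classical memory. Class III is
the second case of Theorem~\ref{thm:dichotomy}.
\end{proof}

\end{document}
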